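# Nonlinear synthetic instruments: exact exogeneity under nonlinear factor confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

When $p$ exposures follow a linear factor model with $q<p$ unmeasured confounders, some linear combinations of the exposures are free of the confounders and can serve as instruments. Tang, Kong and Wang introduced these synthetic instruments and left open whether they exist for nonlinear factor models. For additive noise with independent, absolutely continuous coordinates, we construct a nonconstant function of the exposures that is exactly independent of the confounders in three settings: a piecewise polynomial factor map with bounded exposures and arbitrary noise densities; a piecewise polynomial factor map with holonomic noise, such as normal or Student noise; and a smooth factor map with bounded confounders and ordinary smooth noise. Under invertibility and regularity conditions, a single such function detects causal effects on every outcome with fewer than $p-q$ causal exposures, with no restriction on the outcome model. The bound $p-q$ is sharp. Some restriction on the factor model is necessary: for sigmoid models with an absolutely continuous confounder and normal or Student noise, such a function exists if and only if the loading vectors are linearly dependent over the rationals. Our results concern existence and identification. The instrument depends on the noise distribution, and we do not study its estimation.

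## 1 Introduction

An instrumental variable is a source of variation in the exposures that is independent of the unmeasured confounders. It usually has to be found outside the exposures. Tang, Kong and Wang (2023) observed that, with many exposures, it can be manufactured. If $X=\Lambda U+\epsilon$ and $B^{\mathrm T}\Lambda=0$, then $B^{\mathrm T}X=B^{\mathrm T}\epsilon$ is independent of the confounder $U$. Under a plurality rule, this synthetic instrument identifies causal effects whenever fewer than $p-q$ exposures affect the outcome.

The cancellation relies on linearity. Consider instead a $p$-dimensional exposure $X$, a $q$-dimensional confounder $U$, and an outcome $Y$ satisfying

$$X=m(U)+\epsilon, \tag{1}$$

$$Y=F(X_S,U,\epsilon_y), \tag{2}$$

where the function $F$ and the set $S$ of causal exposures are unknown. Even for $q=1$, the values of $m(U)$ may affinely span $\mathbb R^p$, and then no linear combination removes $U$. Tang et al. (2023, Section 7) pose the problem of finding a function $h$ such that $h(X)$ is independent of $U$ in model (1).

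We make three contributions. First, we solve this problem for piecewise polynomial $m$, which includes splines and ReLU networks, provided the exposures are bounded or the noise densities are holonomic. We also solve it for every smooth $m$ when $U$ is bounded and the noise is ordinary smooth. In each case $p=q+1$ exposures suffice.

Second, under an invertibility condition and mild regularity, the instrument can be chosen so that, simultaneously for all outcomes (2) with $|S|<p-q$,

$$Y\perp\!\!\!\perp h(X)\quad\Longleftrightarrow\quad Y\perp\!\!\!\perp X\mid m(U). \tag{3}$$

The right side says that the exposures have no effect on the outcome distribution within strata of the confounder. The left side involves only observed variables. Thus sparse causation turns a hypothesis that is conditional on a latent variable into a marginal independence. The equivalence can fail at $|S|=p-q$, whatever $h$ is used. The instrument also identifies monotone nonseparable effects when $2|S|<p-q$. In the piecewise polynomial case, under a further nondegeneracy condition, it identifies generic additive effects when $|S|<p-q$.

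Third, we show that the problem has no solution in general. With normal noise and sigmoid loadings, almost every model admits no synthetic instrument, however large $p$ is.

### 1.1 Related works

Wang and Blei (2019) proposed using factor models to remove confounding from multiple exposures, and D'Amour (2019) showed that further assumptions are needed. Kong, Yang and Wang (2022) obtain identification for a parametric binary outcome, and Saha, Bates and Shah (2026) for a categorical confounder. Janzing et al. (2009) study a bivariate version of (1).

The closest nonparametric result is due to Miao et al. (2023). When all exposures are confounded, they identify unrestricted effects if $|S|\le(p-q)/2$. They require a suitably identified treatment model and completeness of $U$ in every set of $q$ exposures. Completeness fails when some $q$ coordinates of $m(U)$ do not determine $U$, as for $m(u)=(u,u^2)$. We do not assume it, although our identification results in Section 4 restrict the outcome model.

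A function $h(X)$ independent of $U$ is an ancillary statistic for the conditional laws of $X$ given $U$. The existence of such statistics is Fisher's (1936) problem of the Nile; see Kagan and Malinovsky (2013) and Chèze and Ollivier (2026). Functions with constant conditional *mean* are easier to find. Wijsman (1958) built them with differential operators in exponential families, and they underlie functional differencing (Bonhomme, 2012). When bounded, they yield randomized ancillaries. Dvoretzky, Wald and Wolfowitz (1951) remove randomization for finitely many atomless laws, and Linnik, Romanovsky and Sudakov (1964) construct a nonrandomized test in the Behrens–Fisher problem. We remove it for infinite families that need not be exponential.

Our proof borrows three ideas: rounding to an extreme point (Beck and Fiala, 1981), elimination by counting dimensions (Zeilberger, 1990), and the iteration of nearly orthogonal perturbations used in convex integration (De Lellis and Székelyhidi, 2009).

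### 1.2 Outline of this paper

Section 2 gives the model and conditions. Section 3 constructs the instrument and shows where the construction must stop. Section 4 applies it to identification, and Section 5 discusses limitations. Proofs are in the supplementary material.

## 2 Framework, notation, and identifiability

### 2.1 The model

Throughout, $1\le q<p$, $M=m(U)$ and $W=(U,\epsilon_y)$. The noise $\epsilon$ is independent of $W$. Its coordinates are independent, with densities $k_j$ and characteristic functions $\kappa_j$. For an index set $J$, write $k_J$ and $\kappa_J$ for the corresponding products.

A *block* is a set of $q+1$ indices. A *sparse outcome* is any real random variable of the form (2) with $|S|<p-q$.

A density is *ordinary smooth* if $|\kappa_j(\xi)|\ge c(1+|\xi|)^{-\gamma}$ for some $c,\gamma>0$ (cf. Fan, 1991). Laplace and gamma densities are examples. A density is *holonomic* if, as a distribution on $\mathbb R$, it is annihilated by a nonzero linear differential operator with polynomial coefficients. Normal, Student, Laplace, gamma, beta and uniform densities are examples.

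We use the following conditions.

**A1** (Factor map) One of the following holds.

- (a) The map $m$ is piecewise polynomial, with finitely many pieces.
- (b) The map $m$ is $C^\infty$, $U$ is bounded, and every $k_j$ is ordinary smooth.

**A2** (Invertibility) For each block $C$ and each $j\notin C$, there are functions $Q_0,Q_j$ such that, almost surely, $Q_0(M_C)\ne0$ and $Q_0(M_C)M_j=Q_j(M_C)$. They are polynomials, possibly complex, in case (a), and belong to $C_c^\infty$ in case (b).

**A3** (Regularity) All moments of $M$ are finite. For each $j$, either $\kappa_j$ has no real zero, or $\mathbb E e^{c|\epsilon_j|}<\infty$ for some $c>0$.

**A4** In case (a), either $X$ is bounded or every $k_j$ is holonomic.

Any $q+1$ polynomials in $q$ variables are algebraically dependent. In case (a), multiplying such relations over the pieces gives, for each block $C$, a nonzero real polynomial $P_C$ with

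$$P_C(M_C)=0. \tag{4}$$

In case (b), the support of $M_C$ is compact and Lebesgue null, and A3 and A4 are automatic.

Condition A2 says that any $q+1$ coordinates of $M$ determine the others. In the linear model it follows from the invertibility condition of Tang et al. It holds generically in the following sense.

**Proposition 1.** *Let $U$ have a density and let $m=\Lambda\nu$, where $\nu:\mathbb R^q\to\mathbb R^r$. Suppose either that $\nu$ is piecewise polynomial and each polynomial piece has Jacobian of rank $q$ somewhere, or that $U$ is bounded and $\nu$ is a smooth injective immersion. Then the corresponding version of A2 holds for almost every $\Lambda\in\mathbb R^{p\times r}$.*

### 2.2 Identifiability of the treatment model

The linear synthetic instrument is built from $\Lambda$. Ours is built from the laws of $M$ and $\epsilon$, and is unaffected by shifting a constant from one to the other. Here are two settings in which the exposure data determine these laws.

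**Proposition 2.** *Within each of the following classes, the law of $X$ determines the laws of $M$ and $\epsilon$ up to a shift.*

1. *$p\ge2q+2$, $M$ is bounded, and A2 holds.*
2. *$p\ge2q+1$, A1(a) holds, the noise is normal, and every $q$ coordinates of $M$ have a joint density.*

The first part follows from a theorem of Gassiat, Le Corff and Lehéricy (2022). From now on we regard the treatment model as identified.

## 3 Constructing the synthetic instrument

### 3.1 An example with two exposures

Let $X_1=U+\epsilon_1$ and $X_2=U^2+\epsilon_2$, with standard normal noise. The relation $M_2-M_1^2=0$ suggests the contrast

$$X_2-X_1^2+1=\epsilon_2-2U\epsilon_1-(\epsilon_1^2-1).$$

Its conditional mean given $U$ is zero. Its conditional variance is $3+4U^2$, so it is not independent of $U$.

Suppose we had a *bounded* contrast $\phi$, with $|\phi|\le1$ and $\mathbb E\{\phi(X)\mid U\}=0$. A coin with success probability $\{1+\phi(X)\}/2$ would depend on $X$ and be exactly independent of $U$. We first produce many bounded contrasts, and then show that $X$ itself can supply the coin.

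### 3.2 The synthetic instrument

For an index set $J$, let $K_J$ be the operator that adds $\epsilon_J$ to the $J$-coordinates of the argument and takes the expectation. Write $K$ when $J=\{1,\dots,p\}$.

Let $\mathcal A_J$ consist of the functions $A(t)=\int e^{i\xi\cdot t}\widehat A(\xi)\,d\xi$ on $\mathbb R^J$, where $\widehat A\in C_c^\infty(\{\kappa_J\ne0\})$ in case (a), and $\widehat A$ is a Schwartz function in case (b). This class is closed under multiplication by polynomials, and in case (b) also by $C_c^\infty$ functions. Define

$$K_J^{-1}A(x)=\int e^{i\xi\cdot x}\,\frac{\widehat A(\xi)}{\kappa_J(\xi)}\,d\xi .$$

This function is continuous, vanishes at infinity, and satisfies $K_JK_J^{-1}A=A$.

Let $\Phi$ be the real span of the real and imaginary parts of the functions $x\mapsto K_J^{-1}A(x_J)$, where $J\neq\emptyset$, $A\in\mathcal A_J$, and $A(M_J)=0$ almost surely. Every $\phi\in\Phi$ satisfies $\mathbb E\{\phi(X)\mid W\}=0$. The space $\Phi$ is separable in the supremum norm. Choose a dense sequence $\phi_1,\phi_2,\dots$ in its unit ball, and set

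$$\pi_{\pm l}(x)=2^{-l-1}\{1\pm\phi_l(x)/2\},\qquad l=1,2,\dots$$

**Definition 1** (Synthetic instrument). Let $\zeta$ be uniform on $[0,1]$ and independent of $(W,\epsilon)$. A synthetic instrument is a variable $Z=h(X,\zeta)$, with values in $\mathbb Z\setminus\{0\}$, such that

$$\mathbb P(Z=z\mid M,X_{C^c})=\mathbb E\{\pi_z(X)\mid M,X_{C^c}\}\quad\text{for all }z\text{ and all blocks }C. \tag{5}$$

One always exists: draw $Z$ with probabilities $\pi_z(X)$.

**Theorem 1** (Nonlinear synthetic instrument). *Suppose that model (1) and Condition A1 hold.*

1. *(Validity) Every synthetic instrument is independent of $W$, and $\mathbb P(Z=\pm l)=2^{-l-1}$.*
2. *(No randomization) Under A4, there is a synthetic instrument $Z=h(X)$ that is a Borel function of the exposures alone.*
3. *(Faithfulness) Under A2 and A3, for every synthetic instrument $Z$ and every sparse outcome $Y$, we have $Y\perp\!\!\!\perp Z$ if and only if $Y\perp\!\!\!\perp X\mid M$.*

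The instrument is chosen without reference to the outcome. Part 3 allows discrete outcomes, arbitrary interactions with $U$, and effects that cancel when averaged over $U$. It also gives relevance: if $p\ge q+2$, taking $Y=X_j$ shows that $Z$ is dependent on every exposure. The sparsity bound cannot be relaxed.

**Proposition 3.** *For every $1\le q<p$, there are a model satisfying A1–A4 and a binary outcome (2) with $|S|=p-q$ such that $Y\perp\!\!\!\perp X$, but $Y$ and $X$ are dependent given $M$.*

### 3.3 Removing the randomization

Part 2 of Theorem 1 follows from a more general result.

**Theorem 2.** *Let $X$ have a density on $\mathbb R^p$, and let $\mathcal G_1,\dots,\mathcal G_r$ be $\sigma$-fields. Assume one of the following.*

- *(i) $X$ is bounded, and for each $i$ the space $\{\mathbb E(Q(X)\mid\mathcal G_i): Q\text{ a polynomial of degree}\le N\}$ has dimension $o(N^p)$.*
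- *(ii) Model (1) holds with holonomic noise, $\mathcal G_i=\sigma(M,X_{C_i^c})$ for index sets $C_i$, and each $M_{C_i}$ satisfies a nontrivial polynomial equation.*
- *(iii) Model (1) holds with ordinary smooth noise, $\mathcal G_i=\sigma(M,X_{C_i^c})$, and each $M_{C_i}$ has compact, Lebesgue null support.*

*Let $(\pi_z)$ be countably many continuous functions with sum one, each bounded below by a positive constant. Then there is a Borel function $h$ such that*

$$\mathbb P\{h(X)=z\mid\mathcal G_i\}=\mathbb E\{\pi_z(X)\mid\mathcal G_i\}\quad\text{for all }z\text{ and }i.$$

The idea is clearest in case (i). Polynomials of degree of order $N$ resolve $N^p$ cells of the sample space, while preserving the conditional means imposes only $o(N^p)$ linear equations on them. Probability can therefore be moved between two values of $Z$ on almost every cell without changing any conditional mean. Repeating the move drives the probabilities to zero or one.

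**Remark 1.** Case (i) does not need additive noise. Let $X=m(U,\epsilon)$ be bounded with a density, where $\epsilon\perp\!\!\!\perp U$ and $m$ is a polynomial in $U$ whose coefficients are bounded functions of $\epsilon$. For $\mathcal G_1=\sigma(U)$ the dimension is $O(N^q)$. Hence a nonconstant $h(X)$ independent of $U$ exists whenever $q<p$.

### 3.4 When no synthetic instrument exists

Condition A1 asks for either algebraic structure in $m$ or roughness in the noise. Without both, the conclusion can fail completely.

**Theorem 3.** *Let $m_j(u)=\{1+\exp(-\Lambda_j\cdot u-c_j)\}^{-1}$. Suppose that $U$ has a density and that each $\epsilon_j$ is normal or Student.*

1. *If $\Lambda_1,\dots,\Lambda_p\in\mathbb R^q$ are linearly dependent over $\mathbb Q$, there is a nondegenerate $h(X)$ independent of $U$.*
2. *Otherwise, every $Z=h(X,\zeta)$ that is independent of $U$ is also independent of $X$. In particular, every $h(X)$ independent of $U$ is almost surely constant.*

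## 4 Identifying causal effects via the synthetic instrument

Let $\widetilde X=M+\widetilde\epsilon$, where $\widetilde\epsilon$ is a copy of $\epsilon$ independent of everything else. Thus $\widetilde X$ is another exposure that the same unit could have received. If all $k_j$ are positive, a statement holding almost surely at $\widetilde X$ holds at almost every $x\in\mathbb R^p$.

**Theorem 4.** *Suppose that A1–A3 hold. Let $Z$ be a synthetic instrument and let $V$ be a real function of $W$.*

1. *(Monotone effects) Let $Y=F(X,V)$. Suppose that $F$ and a candidate $F'$ are Borel functions, are increasing bijections of $\mathbb R$ in their last argument, and each depend on fewer than $(p-q)/2$ exposures. Define $V'$ by $Y=F'(X,V')$. If $V'\perp\!\!\!\perp Z$, then $F'(\widetilde X,V')=F(\widetilde X,V)$ almost surely.*

2. *(Additive effects) Assume A1(a), and that every $q$ coordinates of $M$ have a joint density. There are bounded functions $a_1,\dots,a_p$, depending only on the treatment model, with the following property. Fix $|S|<p-q$ and a square-integrable $f_0(X_S)$, and let*
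$$Y=f(X)+V,\qquad f(x)=f_0(x_S)+\sum_{j\in S}\beta_ja_j(x_j),\qquad \mathbb E|V|<\infty .$$
*For all $\beta\in\mathbb R^S$ outside finitely many affine hyperplanes, every square-integrable $f'(X)$ that depends on fewer than $p-q$ exposures and makes $\mathbb E\{Y-f'(X)\mid Z\}$ constant satisfies*
$$f'(\widetilde X)-f'(X)=f(\widetilde X)-f(X)\quad\text{almost surely.}$$

The true functions satisfy both instrument conditions because $V\perp\!\!\!\perp Z$. Neither part requires knowledge of $S$.

Part 1 identifies individual counterfactual outcomes in a rank-invariant model of the kind studied by Chernozhukov and Hansen (2005), without a completeness assumption. Part 2 reaches the threshold $p-q$ of Tang et al. for nonparametric $f$. The excluded hyperplanes play the role of their plurality rule.

## 5 Discussion

Synthetic instruments do not require a linear factor model, and the sparsity threshold $p-q$ governs the detection of effects even when the outcome model is unrestricted. Given $h$ and independent observations, a permutation test between $Y$ and $h(X)$ has valid finite-sample level for the hypothesis on the right of (3).

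The construction has limitations. The function $h$ is obtained as a limit and is only shown to be measurable. It depends on the noise law, unlike its linear counterpart. Faithfulness is a population property, and we give no lower bound on the strength of the instrument. We also do not analyze the error caused by estimating the treatment model. For that purpose the randomized instrument, whose probabilities are continuous, is the natural starting point.

One existence question remains. For piecewise polynomial $m$ and noise outside Theorem 2, such as logistic noise, our instrument uses the auxiliary variable $\zeta$. We do not know whether it can always be removed.

## References

Beck, J. and Fiala, T. (1981). "Integer-making" theorems. *Discrete Appl. Math.* 3, 1–8.

Bonhomme, S. (2012). Functional differencing. *Econometrica* 80, 1337–1385.

Chernozhukov, V. and Hansen, C. (2005). An IV model of quantile treatment effects. *Econometrica* 73, 245–261.

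Chèze, G. and Ollivier, F. (2026). Does the problem of the Nile have a solution? arXiv:2609.16025.

D'Amour, A. (2019). On multi-cause causal inference with unobserved confounding: counterexamples, impossibility, and alternatives. *AISTATS*.

De Lellis, C. and Székelyhidi, L. (2009). The Euler equations as a differential inclusion. *Ann. of Math.* 170, 1417–1436.

Dvoretzky, A., Wald, A. and Wolfowitz, J. (1951). Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. *Ann. Math. Statist.* 22, 1–21.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.* 19, 1257–1272.

Fisher, R. A. (1936). Uncertain inference. *Proc. Amer. Acad. Arts Sci.* 71, 245–258.

Gassiat, É., Le Corff, S. and Lehéricy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. *Ann. Statist.* 50, 303–323.

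Harris, J. (1992). *Algebraic Geometry: A First Course*. Springer.

Janzing, D., Peters, J., Mooij, J. and Schölkopf, B. (2009). Identifying confounders using additive noise models. *UAI*.

Kagan, A. M. and Malinovsky, Y. (2013). On the Nile problem by Sir Ronald Fisher. *Electron. J. Stat.* 7, 1968–1982.

Kong, D., Yang, S. and Wang, L. (2022). Identifiability of causal effects with multiple causes and a binary outcome. *Biometrika* 109, 265–272.

Linnik, Yu. V., Romanovsky, J. V. and Sudakov, V. N. (1964). A non-randomized homogeneous test in the Behrens–Fisher problem. *Dokl. Akad. Nauk SSSR* 155, 1262–1264.

Miao, W., Hu, W., Ogburn, E. L. and Zhou, X. (2023). Identifying effects of multiple treatments in the presence of unmeasured confounding. *J. Amer. Statist. Assoc.* 118, 1953–1967.

Saha, A., Bates, S. and Shah, D. (2026). Causal inference with categorical unobserved confounder via mixture learning. arXiv:2605.19006.

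Tang, D., Kong, D. and Wang, L. (2023). The synthetic instrument: From sparse association to sparse causation. arXiv:2304.01098.

Wang, Y. and Blei, D. M. (2019). The blessings of multiple causes. *J. Amer. Statist. Assoc.* 114, 1574–1596.

Wijsman, R. A. (1958). Incomplete sufficient statistics and similar tests. *Ann. Math. Statist.* 29, 1028–1045.

Zeilberger, D. (1990). A holonomic systems approach to special functions identities. *J. Comput. Appl. Math.* 32, 321–368.

# Supplementary material

Section S.1 states the lemmas, Section S.2 proves them, Section S.3 proves the theorems, and Section S.4 proves the propositions.

**Notation.** In the setting of Theorem 2, a bounded function $w$ is *null* if $\mathbb E\{w(X)\mid\mathcal G_i\}=0$ for all $i$. The sample space $\mathcal X$ is $[-1,1]^p$ in case (i), after rescaling, and $\mathbb R^p$ otherwise. Under model (1), for bounded $w$ and any index set $C$,

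$$\mathbb E\{w(X)\mid W,X_{C^c}\}=K_Cw(X_{C^c},M_C)=\mathbb E\{w(X)\mid M,X_{C^c}\}. \tag{S1}$$

## S.1 Lemmas

**Lemma S.1** (Rounding). *For each $N$ there is a linear map $t\mapsto T_t$ from $\mathbb R^{N^p}$ to the real trigonometric polynomials that are even and of degree at most $16pN$ in each of $p$ variables, with the following property. For every finite absolutely continuous measure $\mu$ on $[0,\pi]^p$, of mass $|\mu|>0$, there is $\tau>0$ such that, for all large $N$, every subspace of codimension at most $\tau N^p$ contains a vector $t$ with*

$$|T_t|\le1,\qquad \int T_t^2\,d\mu\ge2^{-p-3}|\mu|.$$

**Lemma S.2** (Elimination). *In case (ii) of Theorem 2, there is a nonzero differential operator $L$ with real polynomial coefficients whose formal transpose $L^*$ maps every $\psi\in C_c^\infty(\mathbb R^p)$ to a null function.*

**Lemma S.3** (Oscillating null functions). *In each case of Theorem 2, let $a$ be continuous on $\mathcal X$ with $0<\inf a\le\sup a<\infty$. Let $e_1,\dots,e_n$ be bounded measurable functions, and let $\eta>0$. Then there is a real continuous null function $w$ with*

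$$|w|\le a,\qquad \mathbb Ew(X)^2\ge2^{-p-7}\,\mathbb Ea(X)^2,\qquad \max_i|\mathbb E\,w(X)e_i(X)|\le\eta .$$

**Lemma S.4.** *Assume A1–A3. Let $C$ be a block and $S=C^c$. If $\delta(X_S,M)$ is square-integrable and orthogonal to $\phi(X)$ for all $\phi\in\Phi$, then it is almost surely a function of $M$.*

**Lemma S.5.** *Assume A1(a) and A3, and that every $q$ coordinates of $M$ have a density. For each block $C$ and each $j\in C$, some $\phi_{C,j}\in\Phi$ depends only on $x_C$ and has $\mathbb E\{\phi_{C,j}(X)\mid X_j\}\ne0$ with positive probability.*

## S.2 Proofs of lemmas

**Proof of Lemma S.1.** Divide $[0,\pi]$ into $N$ equal intervals. Extend the indicator of each to an even $2\pi$-periodic function, and convolve it with the Fejér kernel of degree $16pN$. The resulting polynomials are even, nonnegative, and sum to one.

The Fejér kernel of degree $D$ has mass at most $\pi/(D\rho)$ outside $[-\rho,\rho]$. Taking $\rho=\pi/(4N)$ shows that each polynomial is at least $1-1/(4p)$ on the middle half of its interval.

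Tensor products give a partition of unity $(b_i)$ indexed by $N^p$ cells. On the *core* of cell $i$, meaning the product of the middle halves, $b_i\ge3/4$. Put $T_t=\sum_it_ib_i$. If $t\in[-1,1]^{N^p}$, then $|T_t|\le1$. If also $|t_i|=1$, then $|T_t|\ge1/2$ on the core of cell $i$.

Let $t$ be an extreme point of the intersection of the subspace with $[-1,1]^{N^p}$. At most $\tau N^p$ of its coordinates lie in $(-1,1)$. Otherwise a nonzero vector of the subspace would be supported on those coordinates, contradicting extremality.

The corresponding cells have total volume at most $\tau\pi^p$. By absolute continuity, their $\mu$-measure is at most $2^{-p-2}|\mu|$ if $\tau$ is small. Since $\mu$ has an integrable density, the $\mu$-measure of the union of all cores tends to $2^{-p}|\mu|$. For large $N$, therefore, $T_t^2\ge1/4$ on a set of measure at least $2^{-p-1}|\mu|$. ∎

**Proof of Lemma S.2.** Give the operator $x^\alpha\partial^\beta$ degree $|\alpha|+|\beta|$. In $d$ variables, the space $\mathcal W_N$ of operators of degree at most $N$ has dimension $\binom{N+2d}{2d}$. The algebra of these operators has no zero divisors. Hence the left multiples of a fixed nonzero operator have codimension $O(N^{2d-1})$ in $\mathcal W_N$.

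With $d=1$, this shows that $\dim\mathcal W_Nk_j=O(N)$. Now let $C$ be one of the sets $C_i$, let $d=|C|$, and let $P_C$ be the polynomial vanishing at $M_C$. Taking tensor products gives $\dim\mathcal W_Nk_C=O(N^d)$.

For $L\in\mathcal W_N$, the map

$$\theta\longmapsto L(y+\theta,\partial_y)k_C(y)$$

is a polynomial of degree at most $N$ with values in $\mathcal W_Nk_C$. Scalar polynomials of degree at most $N$, restricted to $\{P_C=0\}$, span a space of dimension $O(N^{d-1})$. The restrictions of the displayed maps thus lie in a space of dimension $O(N^{2d-1})$, which is less than $\dim\mathcal W_N$ for large $N$. So some nonzero $L_C$, involving only the variables in $C$, satisfies $L_Ck_C(\cdot-\theta)=0$ whenever $P_C(\theta)=0$.

By the codimension bound in $p$ variables, the finitely many $L_C$ have a common nonzero left multiple $L=R_CL_C$. Then $L^*\psi=L_C^*(R_C^*\psi)$. For fixed $x_{C^c}$, its integral against $k_C(x_C-\theta)$ is zero whenever $P_C(\theta)=0$. By (S1), it is null. ∎

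**Proof of Lemma S.3.**

*Case (i).* Choose a polynomial $a^*$ with $a/2\le a^*\le a$ on $\mathcal X$. Put $w_t(x)=a^*(x)T_t(\arccos x)$, with $\arccos$ applied coordinatewise. This is a polynomial of degree $O(N)$.

Requiring $w_t$ to be null and orthogonal to $e_1,\dots,e_n$ imposes $o(N^p)$ homogeneous linear equations on $t$. Apply Lemma S.1 to the measure $\mu(B)=\mathbb E\{a^*(X)^2\,1(\arccos X\in B)\}$. It gives a solution with $|w_t|\le a$ and $\mathbb Ew_t^2\ge2^{-p-5}\mathbb Ea^2$.

*Case (ii).* Let $L^*$ have order $d$ and principal symbol $\sigma(x,\xi)$. Fix $\xi\ne0$ such that the polynomial $\sigma(\cdot,\xi)$ is not identically zero. Its zero set has probability zero. So there is a smooth $\chi$, compactly supported off that set, with $0\le\chi\le a/2$ and $\mathbb E\chi^2\ge\mathbb Ea^2/8$. The function

$$w_\lambda=L^*\,\mathrm{Re}\left\{\frac{\chi(x)e^{i\lambda\xi\cdot x}}{(i\lambda)^d\sigma(x,\xi)}\right\}=\chi(x)\cos(\lambda\xi\cdot x)+O(\lambda^{-1})$$

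is null by Lemma S.2, and the error is uniform in $x$. By the Riemann–Lebesgue lemma, $\mathbb Ew_\lambda e_i\to0$ and $\mathbb Ew_\lambda^2\to\mathbb E\chi^2/2$. Take $\lambda$ large.

*Case (iii).* We make the conditional means exponentially small, and then remove them exactly.

*Step 1: the candidates.* Consider finite sums $a^*=\sum_l\prod_ja_{lj}(x_j)$, where the $a_{lj}$ are real with Fourier transforms in $C_c^\infty$. They are uniformly dense in the continuous functions vanishing at infinity. Since $\inf a>0$, we may choose one with $|a^*|\le a/2$ and $\mathbb Ea^{*2}\ge\mathbb Ea^2/8$.

Put $w_t=a^*T_t$. Let $\tau$ be given by Lemma S.1 for the measure $\mu(B)=\mathbb E\{a^*(X)^2\,1(\arccos\cos X\in B)\}$.

Let $C$ be one of the $C_i$, with $d=|C|$ and $S=C^c$. Write $a_{l,S}$ and $a_{l,C}$ for the partial products. Expanding $T_t=\sum_ve^{iv\cdot x_S}T_{t,v}(x_C)$ gives

$$K_Cw_t=\sum_{l,v}a_{l,S}(x_S)e^{iv\cdot x_S}G_{l,v}(x_C),\qquad G_{l,v}=K_C(a_{l,C}T_{t,v}). \tag{S2}$$

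There are $O(N^{p-d})$ terms, each linear in $t$. For large $N$, the spectrum of $G_{l,v}$ lies in $[-N',N']^d$, where $N'=17pN$. If $|T_t|\le1$, then $|T_{t,v}|\le 1$, and Bernstein's inequality gives $|\partial^\alpha G_{l,v}|\le c_0N'^{|\alpha|}$. Here $c_0$ depends only on $a^*$.

*Step 2: the constraints.* Cover the support of $M_C$ by $n_\rho$ open cubes of side $2\rho$. As the support is compact and null, $n_\rho\rho^d$ can be made arbitrarily small. Put $y=d\rho N'$ and $r_N=\lceil9y\rceil$.

Require all derivatives of every $G_{l,v}$ of order less than $r_N$ to vanish at the centers of the cubes. For large $N$, these are at most $c_1n_\rho\rho^dN^p$ real linear equations, with $c_1$ independent of the cover. Do this for every $C$, and also require $\mathbb Ew_te_i=0$ for all $i$.

Fix the covers so that the total number of equations is below $\tau N^p$ for large $N$. Lemma S.1 gives a solution with $|T_t|\le1$, so that $|w_t|\le a/2$, and with $\mathbb Ew_t^2\ge2^{-p-6}\mathbb Ea^2$. For fixed $\alpha$ and large $N$, Taylor's theorem gives, on the cubes,

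$$|\partial^\alpha G_{l,v}|\le c_0N'^{|\alpha|}\frac{y^{r_N-|\alpha|}}{(r_N-|\alpha|)!}\le c_0N'^{|\alpha|}(e/8)^{8y}. \tag{S3}$$

*Step 3: the exact correction.* Choose a real $\chi_C\in C_c^\infty(\mathbb R^C)$, supported in the union of the cubes and equal to one on the support of $M_C$. With $\gamma$ a common smoothness exponent for the $k_j$, define

$$\|A\|_*=\int|\widehat A(\xi)|\prod_j(1+|\xi_j|)^\gamma\,d\xi .$$

In this norm each $K_J$ is a contraction, and multiplication by $\chi_C$ is bounded. Ordinary smoothness gives $\|K^{-1}A\|_\infty\le c_2\|A\|_*$.

For functions with a fixed compact support, $\|\cdot\|_*$ is controlled by finitely many derivatives. So (S3) makes $\|\chi_CG_{l,v}\|_*$ exponentially small in $N$. The number of terms in (S2) and the norms of their other factors grow only polynomially. Therefore

$$\|\chi_CKw_t\|_*\le\|\chi_CK_Cw_t\|_*\to0 .$$

Define the real continuous function

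$$w=K^{-1}\Big\{\prod_C(1-\chi_C)\,Kw_t\Big\}.$$

On expanding the product, every term other than $w_t$ contains a factor $\chi_CKw_t$. Hence $\|w-w_t\|_\infty\to0$, and the three required inequalities hold for large $N$.

Finally, $K_{C^c}^{-1}$ commutes with multiplication by $1-\chi_C$. Thus $K_Cw$ has the factor $1-\chi_C$, which vanishes at $M_C$. By (S1), $w$ is null. ∎

**Proof of Lemma S.4.** There is nothing to prove if $S$ is empty. By A3, each $\kappa_j$ has only isolated real zeros, so every set $\{\kappa_J\ne0\}$ is dense.

Fix $j\in S$, $A_1\in\mathcal A_S$ and $A_2\in\mathcal A_C$. By A2, the function

$$A(t)=\{t_jQ_0(t_C)-Q_j(t_C)\}A_1(t_S)A_2(t_C)$$

vanishes at $M$. So $\delta$ is orthogonal to $K^{-1}A(X)$. Integrating out $\epsilon_C$ and using $Q_j(M_C)=M_jQ_0(M_C)$, we obtain

$$\mathbb E\{A_2(M_C)Q_0(M_C)H(M)\}=0,$$

where

$$H(\theta)=\int\delta(x,\theta)\,k_S(x-\theta_S)\,K_S^{-1}\{(t_j-\theta_j)A_1\}(x)\,dx .$$

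The variable $Q_0(M_C)H(M)$ is integrable by A3 and the Cauchy–Schwarz inequality. Varying $A_2$ shows that $\mathbb E\{e^{i\xi\cdot M_C}Q_0(M_C)H(M)\}$ vanishes on a dense set, and hence everywhere. Therefore $\mathbb E\{Q_0(M_C)H(M)\mid M_C\}=0$. By A2, $M$ is a function of $M_C$ and $Q_0(M_C)\ne0$, so $H(M)=0$ almost surely.

On $O=\{\kappa_S\ne0\}$, define the continuous function

$$G_\theta(\xi)=\kappa_S(\xi)^{-1}\int e^{i\xi\cdot x}\delta(x,\theta)k_S(x-\theta_S)\,dx .$$

Then $H(\theta)=\int G_\theta\,(i\partial_j-\theta_j)\widehat A_1\,d\xi$. Let $j$ range over $S$, and let $\widehat A_1$ range over a countable dense subset of $C_c^\infty(O)$. For almost every $\theta$ under the law of $M$, we get $\partial_jG_\theta=i\theta_jG_\theta$ in the sense of distributions, for all $j\in S$.

Thus $G_\theta(\xi)=c(\theta)e^{i\xi\cdot\theta_S}$ on the component of $O$ containing zero. On that component,

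$$\mathbb E\big[e^{i\xi\cdot\epsilon_S}\{\delta(\theta_S+\epsilon_S,\theta)-c(\theta)\}\big]=0 .$$

The component is a product of intervals, and the $j$th interval is $\mathbb R$ if $\kappa_j$ has no zero. In every other coordinate the left side is real analytic, by the exponential moment and the Cauchy–Schwarz inequality. It therefore vanishes for all $\xi$. Hence $\delta(X_S,M)=c(M)$ almost surely. ∎

**Proof of Lemma S.5.** Put $B=C\setminus\{j\}$ and write $P_C(t)=\sum_\alpha P_\alpha(t_j)t_B^\alpha$. Fix a nonzero $A_1\in\mathcal A_{\{j\}}$. For $A_2\in\mathcal A_B$, let $\phi=K_C^{-1}(P_CA_1A_2)$. Its real and imaginary parts belong to $\Phi$, and

$$\mathbb E\{\phi(X_C)\mid X_j,M\}=A_2(M_B)\Psi(X_j,M_B),\qquad \Psi(x,t)=\sum_\alpha t^\alpha K_{\{j\}}^{-1}(P_\alpha A_1)(x).$$

Suppose that $\mathbb E\{\phi(X_C)\mid X_j\}=0$ for every $A_2$. As in the preceding proof, $\mathbb E\{g(X_j)e^{i\xi\cdot M_B}\Psi(X_j,M_B)\}=0$ for all bounded $g$ and all $\xi$. Hence $\Psi(X_j,M_B)=0$ almost surely. But $\Psi$ is a nonzero analytic function and $(X_j,M_B)$ has a density, which is a contradiction. ∎

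## S.3 Proofs of theorems

**Proof of Theorem 2.** The claim is trivial if there is only one label. Otherwise, list the pairs of distinct labels so that each pair occurs infinitely often. We work in the Hilbert space of square-integrable $\ell^2$-valued functions of $X$, starting from $\pi^{(0)}=\Delta_0=\pi$.

Let $(z,z')$ be the $n$th pair, and put

$$a_n=\tfrac12\min\{\pi_z^{(n-1)},\pi_{z'}^{(n-1)}\}.$$

Apply Lemma S.3 with $a=a_n$ to obtain $w_n$. Let $\Delta_n$ have entries $w_n$ at $z$, $-w_n$ at $z'$, and zero elsewhere. The last inequality of the lemma lets us arrange that $|\langle\Delta_n,\Delta_i\rangle|\le4^{-n}$ for all $i<n$.

Set $\pi^{(n)}=\pi^{(n-1)}+\Delta_n$. This is again a probability vector whose entries are continuous and each bounded away from zero, so the construction continues.

Since $\|\pi^{(n)}\|\le1$, we have

$$\sum_n\|\Delta_n\|^2\le1+2\sum_nn4^{-n}<\infty .$$

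The cross terms are absolutely summable, so $\pi^{(n)}$ is a Cauchy sequence. Call its limit $\pi^\infty$. Each $\pi_z^\infty-\pi_z$ is null. In particular $\sum_z\mathbb E\pi_z^\infty=1$. As $\pi_z^\infty\ge0$ and $\sum_z\pi_z^\infty\le1$, the limit is almost surely a probability vector.

Moreover, $\mathbb Ea_n^2\le2^{p+7}\mathbb Ew_n^2\to0$. Passing to the limit along the occurrences of a fixed pair gives $\min(\pi_z^\infty,\pi_{z'}^\infty)=0$ almost surely. So exactly one entry of $\pi^\infty(X)$ equals one. Let $h(X)$ be its label. ∎

**Proof of Theorem 1.** By (S1), equation (5) also holds with $W$ in place of $M$. Averaging over $X_{C^c}$ and using $\mathbb E\{\phi_l(X)\mid W\}=0$ proves part 1.

For part 2, apply Theorem 2 to the $\sigma$-fields $\sigma(M,X_{C^c})$, with $C$ ranging over the blocks. Condition A1(b) gives case (iii). Under A1(a), holonomic noise gives case (ii) by (4).

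Suppose instead that A1(a) holds and $X$ is bounded. Then $\epsilon$ is bounded too. If $\deg Q\le N$, then $\mathbb E\{Q(X)\mid M,X_{C^c}\}$ is a polynomial of degree at most $N$ in $(X_{C^c},M_C)$. By (4), such variables span a space of dimension $O(N^{p-1})$, which gives case (i).

For part 3, first suppose that $Y\perp\!\!\!\perp X\mid M$. Then $Y\perp\!\!\!\perp Z\mid M$. Since $Z\perp\!\!\!\perp M$, it follows that $Y\perp\!\!\!\perp Z$.

Conversely, enlarge $S$ to the complement of a block. For every integrable $R=R(X_S,W)$, equation (5) gives

$$\mathbb E\big[R\{1(Z=l)-1(Z=-l)\}\big]=2^{-l-1}\,\mathbb E\{R\,\phi_l(X)\}. \tag{S4}$$

If $Y\perp\!\!\!\perp Z$, the left side is zero for $R=1(Y\in B)$ and any Borel set $B$. The conditional probability $\mathbb P(Y\in B\mid X,M)$ has the form $\delta(X_S,M)$. It is orthogonal to every $\phi_l(X)$, and hence to all of $\Phi$. By Lemma S.4 it is a function of $M$. Thus $Y\perp\!\!\!\perp X\mid M$. ∎

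**Proof of Theorem 3.** Suppose that $\sum_jn_j\Lambda_j=0$ for a nonzero integer vector $n$. Then

$$\prod_j\{M_j/(1-M_j)\}^{n_j}=e^{n\cdot c}.$$

Clearing denominators gives a nontrivial polynomial equation for $M$. Theorem 2(ii), with $C_1=\{1,\dots,p\}$ and $\pi_1=\pi_2=1/2$, proves part 1.

For part 2, it suffices to show that a bounded $\phi$ with $\mathbb E\{\phi(X)\mid U\}=0$ vanishes almost everywhere. We then apply this to $\phi(x)=\mathbb P(Z\in B\mid X=x)-\mathbb P(Z\in B)$.

Normal and Student densities extend holomorphically to a strip, with integrable majorants, so $K\phi$ is real analytic. The analytic function $(K\phi)\circ m$ vanishes on a set of positive measure, and hence on $\mathbb R^q$.

Avoiding countably many hyperplanes, choose $v$ such that the numbers $\lambda_j=|\Lambda_j\cdot v|$ are linearly independent over $\mathbb Q$. Then $m_j(tv)=g_j(e^{-\lambda_jt})$, where $g_j$ is analytic near zero and $g_j'(0)\ne0$. Expand

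$$K\phi\{g_1(y_1),\dots,g_p(y_p)\}=\sum_\alpha d_\alpha y^\alpha$$

near zero. For large $t$ we obtain $\sum_\alpha d_\alpha e^{-(\alpha\cdot\lambda)t}=0$.

The exponents are distinct, and only finitely many lie in any bounded interval. If some coefficient were nonzero, the nonzero term with the smallest exponent would dominate as $t\to\infty$. Hence $K\phi$ vanishes on an open set, and so everywhere. Normal and Student characteristic functions have no zeros, so Wiener's Tauberian theorem gives $\phi=0$ almost everywhere. ∎

**Proof of Theorem 4.** For part 1, let $\Gamma_x$ be $F(x,\cdot)$ followed by the inverse of $F'(x,\cdot)$. Then $V'=\Gamma_X(V)$ is a sparse outcome, so Theorem 1 gives $V'\perp\!\!\!\perp X\mid M$. Given $M$, the variables $V$, $X$ and $\widetilde X$ are independent. Hence, given $M$, the law of $\Gamma_x(V)$ is the same for almost every value $x$ of $X$.

Two increasing functions of $V$ with the same law agree almost surely, because their sublevel events are nested and equally likely. Therefore $\Gamma_X(V)=\Gamma_{\widetilde X}(V)$ almost surely. Applying $F'(\widetilde X,\cdot)$ proves the claim.

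For part 2, use Lemma S.5 to choose bounded $a_j$ with $\mathbb E\{a_j(X_j)\phi_{C,j}(X)\}\ne0$ for all blocks $C\ni j$. This is possible because a real vector space is not a finite union of proper subspaces. For $j\in S$ and $C\ni j$, the equation

$$\mathbb E\{f(X)\phi_{C,j}(X)\}=0 \tag{S5}$$

defines an affine hyperplane of values of $\beta$. Exclude these hyperplanes.

Let $f'$ be as in the theorem. Applying (S4) separately to $Y$ and to $f'(X)$ shows that $f-f'$ is orthogonal to $\Phi$. Choose a block $C$ on which $f'$ does not depend. Conditional independence given $M$ yields $\mathbb E\{f'(X)\phi_{C,j}(X)\}=0$ for every $j\in C$.

If $C$ met $S$, then (S5) would hold, which is excluded. So $f-f'$ depends only on $X_{C^c}$. By Lemma S.4, $(f-f')(X)$ is almost surely a function of $M$, and so it equals $(f-f')(\widetilde X)$. ∎

## S.4 Proofs of propositions

**Proof of Proposition 1.** Fix a block $C$. In the polynomial case, let $\mathcal V_1,\dots,\mathcal V_n$ be the distinct complex Zariski closures of the images of the polynomial pieces. They are irreducible of dimension $q$. We use the generic projection theorem (Harris, 1992): a generic linear map to $\mathbb C^{q+1}$ sends finitely many distinct such varieties birationally onto distinct hypersurfaces.

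Thus, for almost every $\Lambda_C$, each $\mathcal V_i$ carries an identity

$$Q_0^{(i)}(\Lambda_Cv)\,(\Lambda_j\cdot v)=Q_j^{(i)}(\Lambda_Cv),$$

with $Q_0^{(i)}(\Lambda_Cv)$ not identically zero on $\mathcal V_i$. Multiply the $i$th identity by the equations of the other hypersurfaces, and sum over $i$. This gives one identity valid on all the varieties. On each piece, $Q_0(m_C(u))$ is a nonzero polynomial in $u$, so it is almost surely nonzero.

In the smooth case, fix $u$. On $\{u'\ne u\}$, the map $(u',\Lambda_C)\mapsto\Lambda_C\{\nu(u')-\nu(u)\}$ is a submersion into $\mathbb R^{q+1}$. Its zero set has dimension one less than the space of matrices $\Lambda_C$, so it projects to a null set of matrices. Also, $\Lambda_CD\nu(u)$ is injective for almost every $\Lambda_C$. By Fubini's theorem, for almost every $\Lambda$ and almost every $u$, the map $m_C$ is an immersion at $u$ and takes the value $m_C(u)$ only there.

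The support of $U$ is compact. So around each such value there is a ball $B$ and a function $g\in C_c^\infty$ with $M_j=g(M_C)$ on $\{M_C\in B\}$. Countably many of these balls $B_n$, of radius at most one, cover $M_C$ almost surely. Let $\chi_n\ge0$ be smooth and positive exactly on $B_n$. Take $Q_0=\sum_nc_n\chi_n$ and $Q_j=\sum_nc_n\chi_ng_n$, with $c_n>0$ small enough that all derivatives converge uniformly. ∎

**Proof of Proposition 2.** Gassiat et al. (2022, Theorem 1) prove the following for $X=M+\epsilon$, with the coordinates split into two groups whose noises are independent. The laws of $M$ and $\epsilon$ are identified up to a shift among bounded signals for which

$$\mathbb E\exp(z_1\cdot M^{(1)}+z_2\cdot M^{(2)})$$

is never identically zero in one complex argument when the other is fixed.

For part 1, take both groups of size at least $q+1$. If this transform vanished identically in $z_2$, then $\mathbb E\{\exp(z_1\cdot M^{(1)})\mid M^{(2)}\}=0$. This is impossible because $M^{(2)}$ determines $M^{(1)}$. The other argument is treated in the same way.

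For part 2, consider two representations with centered noise variances $D_j$ and $D_j'$. Let $J=\{j:D_j>D_j'\}$ and $J'=\{j:D_j<D_j'\}$. Cancelling the common normal factor shows that $M+E$ and $M'+E'$ have the same law. Here $E$ and $E'$ are normal vectors, independent of $M$ and $M'$, with independent coordinates that are nondegenerate exactly on $J$ and $J'$ respectively.

If $D\ne D'$, we may assume by symmetry that $J'\ne\emptyset$ and $|J|\le p/2$. Choose a block $C\subset J^c$ containing some $j\in J'$. Since $M'_{C\setminus\{j\}}$ and $E_j'$ have densities, so does $M_C'+E_C'$. But this vector has the law of $M_C$, contradicting (4). Hence $D=D'$, and deconvolution determines the law of $M$. ∎

**Proof of Proposition 3.** Let $U$ and $\epsilon$ be standard normal, and let $(m_1,\dots,m_q)(u)=(u_1^2,u_2,\dots,u_q)$. Let the other coordinates of $m$ be generic linear combinations of $u_1^2,u_1,\dots,u_q$. Every block then determines $M$ linearly, so A1–A4 hold.

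Put $S=\{q+1,\dots,p\}$, and let $u'$ be $u$ with the sign of $u_1$ reversed. Using a uniform $\epsilon_y$, define a binary outcome by

$$\mathbb P(Y=1\mid X=x,U=u)=\frac12+\frac{\operatorname{sign}(u_1)}2\,\frac{k_S\{x_S-m_S(u')\}}{k_S\{x_S-m_S(u)\}+k_S\{x_S-m_S(u')\}} .$$

This probability varies with $x_S$ whenever $u_1\ne0$, so $Y$ and $X$ are dependent given $M$.

The last term, multiplied by the density of $X$ given $U=u$, changes sign under $u\mapsto u'$. It therefore integrates to zero against the law of $U$. Hence $\mathbb P(Y=1\mid X)=1/2$. ∎
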